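\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Analysis of Divide-and-Conquer ERM:\\
The Gradient at the Optimum Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Ding and Wang bounded the excess risk of divide-and-conquer
empirical risk minimization (ERM) by $O(h/N)$ for smooth, Lipschitz
and strongly convex losses, using uniform convergence of gradients.
We give a short, self-contained proof. The risk and the diversity of
the local estimators are both controlled by one number, the mean
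squared gradient noise at the population optimum, and a single tail
bound for that number gives the rate. No covering argument is needed
for this, and their polynomial-entropy theorem follows by renaming a
parameter. A scalar Chernoff bound on a net then makes the leading
constant absolute, and also gives their theorem without strong
convexity.
\end{abstract}

\section{Introduction}
When a sample is too large for one machine, the simplest remedy is to
split it, fit each piece separately and average the results. Let
$\cS=\{z_j\}_{j=1}^N$, $N\ge2$, be an i.i.d.\ sample, split into fixed
blocks $\cS_1,\dots,\cS_m$ of size $n=N/m$. For a loss $\ell$ and a
hypothesis set $\cH$, the local and global estimators are
\begin{align*}
 \hat f_i&\in\argmin_{f\in\cH}\hat R_i(f),\qquad
 \hat R_i(f):=\frac1n\sum_{z_j\in\cS_i}\ell(f,z_j),\\
 \bar f&=\frac1m\sum_{i=1}^m\hat f_i .
\end{align*}

Liu, Ding and Wang \cite{LDW} analyzed $\bar f$ for general losses.
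Their proof controls differences of gradients uniformly over a net of
$\cH$. It then cancels one of the resulting error terms against the
\emph{diversity} of the $\hat f_i$, which enters through a
strengthened Jensen inequality.

We use the diversity in the opposite direction, and bound it from
above. Local estimators can differ only as much as the gradient noise
at the optimum allows. Once this is inserted, the restrictions on $m$
in \cite{LDW} say that the noise is already small, and nothing is left
to cancel. This gives the following.
\begin{itemize}
\item \textbf{Result I.} We prove the main theorem of \cite{LDW}, the
bound $O(h/N)$. The rate needs no covering assumption and only two of
the four original restrictions on $m$. With the covering assumption
and a third restriction, our explicit bound is smaller than the one in
the original proof.
\item \textbf{Result II.} The bound $O(N^{-2h/(2h+1)})$ is a special
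case of Result~I.
\item \textbf{Result III.} The bound without strong convexity follows
from the same two lemmas.
\end{itemize}

Section~II states the theorems, Section~III discusses earlier proofs
and the origin of the ingredients, and Section~IV concludes. The
proofs, which quote no concentration or risk bound, are in Section~V.

\section{Main Results}
Throughout, $\cH$ is a closed convex subset, with more than one point,
of a real separable Hilbert space $\cE$. We write
\[
 R(f)=\E_z\,\ell(f,z),\quad f_*\in\argmin_{f\in\cH}R(f),\quad
 R_*=R(f_*).
\]
As in \cite{LDW}, minimizers are taken to exist and $R_*$ is finite.
We fix $\delta\in(0,1)$ and put $t=\log(2/\delta)$.

\begin{definition}[covering number]
An $\epsilon$-net of $\cH$ is a set that has a point within distance
$\epsilon$ of each $f\in\cH$. The least size of an $\epsilon$-net is
$C(\cH,\epsilon)$.
\end{definition}
Projection onto $\cH$ is nonexpansive, so nets may be chosen inside
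$\cH$.

\subsection{Assumptions}
We keep the numbering of \cite{LDW}.

\begin{assumption}[logarithmic covering number]\label{A1}
For all $\epsilon\in(0,1)$,
$\log C(\cH,\epsilon)\le h\log(1/\epsilon)$.
\end{assumption}
Since $\cH$ contains a segment, this forces $h\ge1$.

\begin{assumption}[polynomial covering number]\label{A2}
For all $\epsilon\in(0,1)$,
$\log C(\cH,\epsilon)\le(1/\epsilon)^{1/h}$.
\end{assumption}
Assumption~\ref{A2} is listed for comparison and is never used.

\begin{assumption}\label{A3}
Each $\ell(\cdot,z)$ is nonnegative, convex and $G$-smooth on $\cE$.
It is $L$-Lipschitz on $\cH$, in the sense that
$\|\nabla\ell(f,z)\|\le L$ there.
\end{assumption}

\begin{assumption}\label{A4}
Each $\ell(\cdot,z)$ is $\eta$-strongly convex on $\cH$.
\end{assumption}
In this case we write $\kappa=G/\eta\ge1$.

\begin{assumption}[$\tau$-diversity]\label{A5}
For some $\tau\ge0$,
\[
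 \Delta:=\frac1{4m^2}\sum_{i\ne j}\|\hat f_i-\hat f_j\|^2\ge\tau .
\]
\end{assumption}

\begin{remark}
Two conventions of \cite{LDW} are made explicit here. First, that
paper uses one symbol for the Hilbert space and the bounded hypothesis
set. We separate them, since a loss cannot be both Lipschitz and
strongly convex on a whole Hilbert space, while the smoothness
inequalities used there are whole-space inequalities.

Second, $\Delta$ is random. In Theorems~\ref{T1} and~\ref{T2} we
construct an event of probability at least $1-\delta$, not depending
on $\tau$, on which the bound holds whenever $\Delta\ge\tau$ and the
restrictions on $m$ hold. This covers both deterministic and
data-dependent $\tau$.
\end{remark}

\subsection{Risk Bounds}
\begin{theorem}\label{T1}
Let Assumptions~\ref{A3}, \ref{A4} and~\ref{A5} hold, let $h>0$, and
suppose that
\begin{equation}\label{eq:m}
 m\le\min\left\{\frac{\sqrt{Nh\eta}}{Lt},\
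 \frac{h\eta+N\eta^2\tau}{128\,GR_*t}\right\}.
\end{equation}
\begin{itemize}
\item[(a)] With probability at least $1-\delta$,
\[
 R(\bar f)-R_*\le\frac{16\kappa h}{N}.
\]
\item[(b)] If also Assumption~\ref{A1} holds and
\begin{equation}\label{eq:m2}
 m\le\frac{N\eta}{8Gh\log(N/\delta)},
\end{equation}
then with probability at least $1-\delta$,
\[
 R(\bar f)-R_*\le\frac{160h}{N}+\frac{6G}{N^2}.
\]
\end{itemize}
\end{theorem}

All of these hypotheses appear in \cite[Theorem~1]{LDW}, which also
requires $m\le N\eta/(GL\log(2N/\delta))$. Part~(a) is the conclusion
$O(h/N)$ when $G$ and $\eta$ are regarded as constants, as they are
there. Part~(b) shows that nothing is lost in the dependence on these
constants either. Indeed, the explicit estimates in \cite{LDW} add up
to
\[
 \frac{161h}{N}+\frac{128G^2}{\eta N^2}
\]
plus a positive remainder, and $G\le G^2/\eta$.

\begin{remark}
In \cite{LDW}, Assumption~\ref{A1} is written with $\simeq$ and used
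as an equality. If $\simeq$ is allowed to hide a factor $c$, then
$ch\ge1$, and the proof of (b) goes through with
$\Lambda\le3ch\log(N/\delta)$. Only the numbers $160$ and $6$ change,
to constants depending on $c$.
\end{remark}

\begin{remark}
The first restriction in \eqref{eq:m} is used only in the weaker form
$m\le Nh\eta/(Lt)^2$. The second is stronger than it looks. On the
event in our proof, \eqref{eq:div} and \eqref{eq:V} give
$N\eta^2\tau\le16h\eta$, so \eqref{eq:m} forces
$m\le17h\eta/(128GR_*t)$. Thus diversity enlarges the admissible range
of $m$ by at most a constant factor. With the other parameters fixed,
$m$ of order $\sqrt N$ requires $R_*=O(N^{-1/2})$.
\end{remark}

\begin{theorem}\label{T2}
Let Assumptions~\ref{A3}, \ref{A4} and~\ref{A5} hold, let $h>0$, and
suppose that
\[
 m\le\min\left\{\frac{\sqrt\eta\,N^{\frac{h+1}{2h+1}}}{Lt},\
 \frac{\eta N^{\frac1{2h+1}}+N\eta^2\tau}{128\,GR_*t}\right\}.
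\]
Then with probability at least $1-\delta$,
\[
 R(\bar f)-R_*\le16\kappa\,N^{-\frac{2h}{2h+1}}.
\]
\end{theorem}

This is \cite[Theorem~2]{LDW}, whose constant also depends on $G$ and
$\eta$, with Assumption~\ref{A2} and two restrictions on $m$ removed.
We have made one correction. The factor $G$ in the last denominator is
absent from the printed statement, but the proof in \cite{LDW} needs
it, and we have restored it.

\subsection{Risk Bounds without Strong Convexity}
\begin{theorem}\label{T3}
Let Assumptions~\ref{A1} and~\ref{A3} hold, and let $\|f\|\le B$ on
$\cH$. With probability at least $1-\delta$,
\begin{align*}
 R(\bar f)-R_*\le{}&\frac{24GB^2h\log(N/\delta)+96BLt}{n}\\
 &+64B\sqrt{\frac{GR_*t}{n}}+\frac{5G}{N^2}.
\end{align*}
\end{theorem}

For $m=O(N^r)$ we have $1/n=O(N^{r-1})$, which gives
\cite[Theorem~3]{LDW}. In particular, the bound is
$O(h\log(N/\delta)/N^{1-r})$ when $R_*=O(N^{r-1})$.

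\section{Comparison with Related Work}
The proof in \cite{LDW} follows the analysis of a single empirical
minimizer by Zhang, Yang and Jin \cite{ZYJ}, and takes the diversity
term from Liu, Li and Wang \cite{LLW}. It applies a vector Bernstein
inequality \cite{SZ} at each point of a net, and bounds the variance
by the excess risk through co-coercivity. Passing from the net to
$\hat f_i$ leaves seven error terms, which are absorbed by six uses of
Young's inequality. We know of no other proof of the distributed
theorem.

The closest precursor of our argument is due to Carmon, Livni and
Yehudayoff \cite{CLY}. For one machine and convex Lipschitz losses,
they split the loss into its linear part at the optimum and a Bregman
divergence, and apply a scalar lower-tail bound to the latter on a
net. In dimension $d$ this gives the rate
$\tilde O(d/n+1/\sqrt n)$. Our identities
\eqref{eq:id1}--\eqref{eq:id2} and Lemma~\ref{L2} adapt their idea to
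smooth losses.

Bounding the error of an empirical minimizer by the empirical gradient
at the optimum is classical; Zhang, Duchi and Wainwright \cite{ZDW}
use it for averaged estimators. As recalled in \cite{NN},
Shalev-Shwartz et al.\ \cite{SSSS} observed that smoothness yields
high-probability bounds at the cost of a worse dependence on $\eta$.
Theorem~\ref{T1}(a) makes the same trade. Inequality \eqref{eq:self}
is the self-bounding property used in \cite{SST}, and the hyperbolic
cosine argument in Lemma~\ref{L1} is that of Pinelis \cite{Pin}.

Algorithmic stability offers another route for one machine. Klochkov
and Zhivotovskiy \cite{KZ} obtained the rate
$L^2\log(1/\delta)/(\eta n)$ up to a factor $\log n$, which
Nguyen-Cung and Nguyen \cite{NN} removed. Applied to each block, this
gives order $m/N$ rather than $1/N$. Faster low-noise rates appear in
\cite{ZLYL,NN}. These works rest on moment inequalities for dependent
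sums, whereas we only need sums of independent variables.

\begin{table}[t]
\caption{Ingredients of the proofs of the bound $O(h/N)$}
\label{tab}
\centering\scriptsize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lccc}
\toprule
 & \cite{LDW} & Theorem~\ref{T1}(a) & Theorem~\ref{T1}(b)\\
\midrule
Vector tail bounds & per block and net point & one & one\\
Controlled on a net & gradient differences & nothing & scalar lower tail\\
Jensen inequality & strengthened & ordinary & ordinary\\
Restrictions on $m$ & 4 & 2 & 3\\
Leading constant & $161$ & $16\kappa$ & $160$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares the proofs. Beyond the known ingredients
above, we add two observations.
\begin{itemize}
\item[1)] The gradient noise bounds the diversity from above. This
turns \eqref{eq:m} into a bound on the noise itself. Here we use the
strong convexity of each loss, which \cite{LDW} assumes but uses only
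through $R$.
\item[2)] The $m$ noise vectors form a single independent sum in
$\cE^m$, so one tail bound serves all blocks with no factor $\log m$.
This also supplies a step omitted in \cite{LDW}, where $m$ bounds,
each valid with probability $1-2\delta$, are averaged without a union
bound.
\end{itemize}

\section{Conclusion}
The strongly convex rates of \cite{LDW} follow from the concentration
of gradients at one point. The covering number serves only to remove
the condition number from the constant, or to replace strong
convexity. Since our proof uses averaging only through Jensen's
inequality, it also shows that these hypotheses make the local
estimators accurate on average. Treating many machines at a fixed
$R_*>0$ calls for control of their bias, as in \cite{ZDW}.

\section{Proof}
We begin with the deterministic part of the argument, and then prove
the three theorems in order.

\subsection{The Key Idea}
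Expand the loss at $f_*$, with remainder
\[
 d(f,z)=\ell(f,z)-\ell(f_*,z)-\langle\nabla\ell(f_*,z),f-f_*\rangle .
\]
Let $D(f)=\E_z\,d(f,z)$, and let $\hat D_i(f)$ be the average of
$d(f,\cdot)$ over $\cS_i$. By Assumption~\ref{A3}, the functions
$d(\cdot,z)$, $D$ and $\hat D_i$ are $G$-smooth on $\cE$ and lie
between $0$ and $\frac G2\|f-f_*\|^2$. Under Assumption~\ref{A4}, they
are at least $\frac\eta2\|f-f_*\|^2$ on $\cH$. Put
\begin{align*}
 u_i&=\hat f_i-f_*, & \xi_i&=\nabla\hat R_i(f_*)-\nabla R(f_*),\\
 a_i&=\langle\nabla R(f_*),u_i\rangle, &
 V&=\frac1m\sum_{i=1}^m\|\xi_i\|^2 .
\end{align*}
Optimality of $f_*$ gives $a_i\ge0$. By definition,
\begin{align}
 R(\hat f_i)-R_*&=a_i+D(\hat f_i),\label{eq:id1}\\
 \hat R_i(\hat f_i)-\hat R_i(f_*)
 &=a_i+\hat D_i(\hat f_i)+\langle\xi_i,u_i\rangle.\label{eq:id2}
\end{align}

Now let Assumption~\ref{A4} hold. Since $\hat f_i$ minimizes the
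$\eta$-strongly convex function $\hat R_i$ over $\cH$, the left side
of \eqref{eq:id2} is at most $-\frac\eta2\|u_i\|^2$. Hence
\begin{equation}\label{eq:key}
 a_i+\hat D_i(\hat f_i)\le\|\xi_i\|\|u_i\|-\frac\eta2\|u_i\|^2
 \le\frac{\|\xi_i\|^2}{2\eta}.
\end{equation}
The left side of \eqref{eq:key} is at least $\frac\eta2\|u_i\|^2$, so
$\|u_i\|\le\|\xi_i\|/\eta$. Therefore
\begin{equation}\label{eq:div}
 \Delta=\frac1{2m}\sum_{i=1}^m\|u_i\|^2-\frac12\|\bar f-f_*\|^2
 \le\frac{V}{2\eta^2}.
\end{equation}
It remains to bound $V$, and to compare $D$ in \eqref{eq:id1} with
$\hat D_i$ in \eqref{eq:key}.

\subsection{Proof of Theorem~\ref{T1}}
If $\varphi\ge0$ is $G$-smooth on $\cE$, then
$0\le\varphi(f-\nabla\varphi(f)/G)
\le\varphi(f)-\|\nabla\varphi(f)\|^2/(2G)$. That is,
\begin{equation}\label{eq:self}
 \|\nabla\varphi(f)\|^2\le2G\varphi(f).
\end{equation}

\begin{lemma}\label{L1}
Under Assumption~\ref{A3}, with probability at least $1-\delta/2$,
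\[
 V\le\max\left\{\frac{16GR_*mt}{N},\ \frac{32L^2mt^2}{N^2}\right\}.
\]
\end{lemma}
\begin{proof}
For $z_j\in\cS_i$, let $X_j\in\cE^m$ have $i$th coordinate
$\nabla\ell(f_*,z_j)-\nabla R(f_*)$ and all other coordinates zero.
The $X_j$ are independent and centered, $\|X_j\|\le2L$, and
$\E\|X_j\|^2\le2GR_*$ by \eqref{eq:self}. Their sum is
$T=n(\xi_1,\dots,\xi_m)$, so $V=m\|T\|^2/N^2$.

For $x,v\in\cE^m$ with $\|v\|\le1$, let
\[
 \psi(s)=\cosh\|x+sv\|=\sum_{k\ge0}\frac{\|x+sv\|^{2k}}{(2k)!}.
\]
For $k\ge1$, the second derivative of $\|x+sv\|^{2k}$ in $s$ is at
most $2k(2k-1)\|v\|^2\|x+sv\|^{2k-2}$. So for $s\ge0$ we have
$\psi''(s)\le\|v\|^2\psi(s)\le\|v\|^2e^s\psi(0)$. Taylor's formula and
$\int_0^1(1-s)e^s\,ds=e-2$ give
\[
 \cosh\|x+v\|\le\bigl(1+(e-2)\|v\|^2\bigr)\cosh\|x\|+\psi'(0),
\]
where $\psi'(0)$ is linear in $v$.

Let $\rho^2=\max\{2NGR_*/t,\,4L^2\}$, and add the vectors
$v=X_j/\rho$ one at a time. The linear terms have mean zero, so
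\[
 \E\cosh\frac{\|T\|}{\rho}
 \le\Bigl(1+\frac{(e-2)t}{N}\Bigr)^N\le e^{(e-2)t}.
\]
By Markov's inequality, $\|T\|\ge et\rho$ has probability at most
$2e^{-2t}\le\delta/2$. Otherwise $V\le8mt^2\rho^2/N^2$, because
$e^2<8$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{T1}(a)}]
By \eqref{eq:m}, Assumption~\ref{A5} and \eqref{eq:div},
\[
 \frac{128GR_*mt}{N}\le\frac{h\eta}{N}+\frac V2,\qquad
 \frac{L^2mt^2}{N^2}\le\frac{h\eta}{N}.
\]
On the event of Lemma~\ref{L1} we thus have
$V\le\max\{\frac{h\eta}{8N}+\frac V{16},\frac{32h\eta}{N}\}$. In
either case,
\begin{equation}\label{eq:V}
 V\le32h\eta/N .
\end{equation}
Since $D\le\kappa\hat D_i$ on $\cH$ and $a_i\ge0$, \eqref{eq:id1} and
\eqref{eq:key} give $R(\hat f_i)-R_*\le\kappa\|\xi_i\|^2/(2\eta)$. By
convexity of $R$,
\[
 R(\bar f)-R_*\le\frac{\kappa V}{2\eta}\le\frac{16\kappa h}{N}.
 \qedhere
\]
\end{proof}

For part~(b), only the comparison $D\le\kappa\hat D_i$ has to be
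improved.

\begin{lemma}\label{L2}
Let Assumption~\ref{A3} hold, and fix $g\in\cH$, $i$ and $\Lambda>0$.
With probability at least $1-e^{-\Lambda}$,
\[
 D(g)\le2\hat D_i(g)+\frac{G\Lambda}{n}\|g-f_*\|^2 .
\]
\end{lemma}
\begin{proof}
We may assume that $M=\frac G2\|g-f_*\|^2$ is positive. Then
$d(g,z)/M\in[0,1]$, and $e^{-x}\le1-x/2$ on this interval. By
independence,
\[
 \E\,e^{-n\hat D_i(g)/M}\le\Bigl(1-\frac{D(g)}{2M}\Bigr)^n
 \le e^{-nD(g)/(2M)} .
\]
By Markov's inequality, $D(g)/2-\hat D_i(g)>M\Lambda/n$ has
probability at most $e^{-\Lambda}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{T1}(b)}]
Take a $(1/N)$-net inside $\cH$ with at most $N^h$ points, and let
$\Lambda=\log(2mN^h/\delta)$. With probability at least $1-\delta/2$,
the bound of Lemma~\ref{L2} holds for all $i$ and all net points.

For $\varphi$ as in \eqref{eq:self}, smoothness and the inequality
$\langle x,y\rangle\le\frac1{2G}\|x\|^2+\frac G2\|y\|^2$ give, for all
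$f,g\in\cE$,
\begin{equation}\label{eq:double}
\begin{aligned}
 \varphi(f)&\le\varphi(g)+\frac{\|\nabla\varphi(g)\|^2}{2G}
 +G\|f-g\|^2\\
 &\le2\varphi(g)+G\|f-g\|^2 .
\end{aligned}
\end{equation}
Let $g$ be a net point within $1/N$ of $\hat f_i$. Taking $\varphi=D$
and then using Lemma~\ref{L2}, we get
\begin{equation}\label{eq:net}
 D(\hat f_i)\le4\hat D_i(g)+\frac{2G\Lambda}{n}\|g-f_*\|^2
 +\frac G{N^2}.
\end{equation}

Condition \eqref{eq:m2} says that $n\ge8\kappa h\log(N/\delta)$. In
particular $n\ge2$, so $2m\le N$ and $\Lambda\le2h\log(N/\delta)$. The
middle term of \eqref{eq:net} is therefore at most
$\frac\eta2\|g-f_*\|^2\le\hat D_i(g)$. By \eqref{eq:double} with
$\varphi=\hat D_i$,
\[
 D(\hat f_i)\le5\hat D_i(g)+\frac G{N^2}
 \le10\hat D_i(\hat f_i)+\frac{6G}{N^2}.
\]
Intersect with the event of Lemma~\ref{L1}. As in part~(a),
\eqref{eq:id1}, \eqref{eq:key} and \eqref{eq:V} now give
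\[
 R(\bar f)-R_*\le\frac{5V}{\eta}+\frac{6G}{N^2}
 \le\frac{160h}{N}+\frac{6G}{N^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{T2}}
\begin{proof}
In Theorem~\ref{T1}(a), $h$ is an arbitrary positive number. Replace
it by $N^{1/(2h+1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{T3}}
\begin{proof}
Neither Lemma~\ref{L1} nor \eqref{eq:net} used strong convexity or a
restriction on $m$. They hold together with probability at least
$1-\delta$, and $\Lambda\le3h\log(N/\delta)$ for every $m\le N$. From
\eqref{eq:net}, \eqref{eq:double} and $\|g-f_*\|\le2B$,
\[
 D(\hat f_i)\le8\hat D_i(\hat f_i)+\frac{8GB^2\Lambda}{n}
 +\frac{5G}{N^2}.
\]
The left side of \eqref{eq:id2} is nonpositive, so
$a_i+\hat D_i(\hat f_i)\le2B\|\xi_i\|$. Insert both bounds into
\eqref{eq:id1} and average over $i$. Since
$\frac1m\sum_i\|\xi_i\|\le\sqrt V$, convexity of $R$ gives
\[
 R(\bar f)-R_*\le16B\sqrt V+\frac{8GB^2\Lambda}{n}+\frac{5G}{N^2}.
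\]
Finally, $\sqrt V\le4\sqrt{GR_*t/n}+6Lt/n$ by Lemma~\ref{L1}.
\end{proof}

\end{document}
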